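# Online Non-Preemptive Machine Minimization with $k$ Execution Times Has Competitive Factor $k+\Theta(\log k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online machine minimization for non-preemptive jobs with arbitrary arrival times, arbitrary deadlines, and at most $k$ different execution times. For unit jobs on the integer grid the optimal competitive factor is $e$, which suggests a price of at least $e$ per execution time. We show that the price is asymptotically $1$.

Let $T_0=1$ and $T_k=T_{k-1}e^{1/T_{k-1}}$, so that $T_k=k+\frac12\ln k+O(1)$. In the worst case over the $k$ execution times, the optimal factor is exactly $k+1$ if the optimal number of machines is given in advance. Otherwise it lies between $T_k+1$ and $k+O(\log k)$, where the upper bound assumes announced execution times and unrestricted computation. If every job needs at most a fraction $\alpha<\frac12$ of its window, the optimal factor lies between $T_k$ and $T_k/(1-2\alpha)$.

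## 1 Introduction

Meeting deadlines on as few machines as possible is a classical problem in scheduling. Each job has an arrival time, a deadline, and an execution time, and must run without interruption inside its window. Offline, feasibility on a single machine is already strongly NP-complete [8]. Approximation algorithms were studied by Chuzhoy et al. [6].

In the online problem, a job is revealed when it arrives. Kao, Chen, Rutter, and Wagner [10] considered unit jobs on the integer grid. Their *packing-via-density* algorithm opens $5.2$ times as many machines as the largest workload density seen so far, and they proved a lower bound of $2.09$. Devanur et al. [7] showed that the optimal factor is $e$, which also follows from work of Bansal, Kimbrel, and Pruhs [1].

For arbitrary execution times, Saha [11] showed that the factor is $\Theta(\log(p_{\max}/p_{\min}))$. Her adversary also gives a lower bound linear in the number of jobs, and hence in the number of execution times (see [7]). For one execution time without a grid, Chen, Megow, and Schewior [4] obtained factor $10$. When the optimum is known in advance, they obtained factor $4$ and a lower bound of $8/7$. Serving each of $k$ execution times separately gives $10k$ and $4k$, and we know of no better bounds in terms of $k$.

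The number of execution times has been used as a parameter for throughput maximization, recently by Borodin, He, and Mottu [3]. Preemptive machine minimization (see, e.g., [9]) behaves differently and is not considered here.

**Focus and Contribution.** Kao et al. regarded unit jobs as a first step. We ask what each further execution time costs. For unit jobs, the whole factor $e$ is the price of not knowing the optimum. Must this price be paid again for every execution time?

It need not. Define

$$T_0=1,\qquad T_l=T_{l-1}\,e^{1/T_{l-1}},$$

so that $T_1=e$, $T_2=e^{1+1/e}\approx3.927$, $T_3\approx5.066$, and $T_k=k+\frac12\ln k+O(1)$. In the worst case over the choice of $k$ execution times, we prove the following.

- If the optimum is known, the optimal factor is **exactly $k+1$** (Theorem 8).
- If it is unknown, the optimal factor is **$k+\Theta(\log k)$**. It is at least $T_k+1$ and at most $k+46\log_2k+26$ (Theorem 11). The algorithm is told the execution times and computes offline optima.
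- If it is unknown and every job needs at most a fraction $\alpha<\frac12$ of its window, the optimal factor lies in $[T_k,\ T_k/(1-2\alpha)]$. It therefore tends to **exactly $T_k$** as $\alpha\to0$ (Theorem 7). This algorithm uses only the density and need not know the execution times or $k$.

Ignorance of the optimum thus costs an additive $\Theta(\log k)$ instead of a constant factor. The lower bounds also hold for randomized algorithms.

Several ingredients come from earlier work. Lemma 1 adapts the randomized doubling argument for online bidding [5]. Releasing short jobs while a long job blocks a machine is Saha's idea [11]. The case $\beta=1$ of Lemma 3 recovers the lower bound $e$ of [1, 7]. The pools of Section 4 resemble the server hierarchy of [2].

## 2 Notations, Problem Model, and Preliminary Statements

### 2.1 Job Model

A job $j$ has an arrival time $a_j\ge0$, a deadline $d_j$, and an execution time, or *length*, $c_j>0$. Its *latest start* is $b_j=d_j-c_j\ge a_j$. It is *$\alpha$-loose* if $c_j\le\alpha(d_j-a_j)$. Times are real and job sets are finite. The *workload* of a set of jobs is the sum of their lengths.

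### 2.2 Job Scheduling

A schedule gives each job a start $s_j\ge a_j$. The job *waits* during $[a_j,s_j)$ and *runs* during $[s_j,s_j+c_j)$. The schedule is *feasible* if $s_j\le b_j$ for all $j$. Its *load* at time $t$ is the number of running jobs. The number of machines it needs is its maximum load, since a starting job can take any idle machine.

Let $\mathcal J(t)$ be the set of jobs with $a_j\le t$. Let $m(t)=\mathrm{OPT}(\mathcal J(t))$ be the least number of machines on which this set is feasible. We set $m(t)=0$ before the first arrival, including $t=-\infty$.

The *density* $\varrho(t)$ is the maximum, over intervals $I$, of the workload of the jobs of $\mathcal J(t)$ with window inside $I$, divided by $|I|$. Both functions are non-decreasing, and $\varrho(t)\le m(t)$.

### 2.3 Online Job Scheduling

An online algorithm is *$c$-competitive* if it always produces a feasible schedule, on at most $c\cdot\mathrm{OPT}+x$ machines, where $x$ does not depend on the job set. For a randomized algorithm we take the expected number of machines on a fixed input.

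For a set $P$ of $k$ lengths, consider the infimum of the factors of deterministic algorithms that are told $P$. Let $R_k$ be the supremum of this value over $P$. Define $R_k(\alpha)$ in the same way for $\alpha$-loose jobs. Define $R_k^{\rm known}$ for algorithms that are given an integer $m\ge\mathrm{OPT}$ and are compared with $m$. Giving the exact optimum would make no difference, because $m$ simultaneous jobs without slack can be appended after all deadlines.

We have $T_l-T_{l-1}\ge1$ and $T_l-T_{l-1}=1+1/(2T_{l-1})+O(T_{l-1}^{-2})$. This gives first $T_l=l+O(\log l)$ and then $T_k=k+\frac12\ln k+O(1)$.

### 2.4 Helper Lemmas

**Lemma 1.** *Let $\beta>0$ and $r=e^{1/\beta}$, and let $\nu>0$ be non-decreasing on $[a,b]$. Let $\mathcal B$ be a set of jobs arriving in $[a,b]$. Suppose that for all $a\le s\le s'\le b$, those arriving in $[s,s']$ have workload at most $\nu(s')(b-s)$. Then the workload of $\mathcal B$ is at most*

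$$\int_a^b\big(\beta r\,\nu(t)-\beta\,\nu(a)\big)\,dt .$$

*Proof.* Fix $u\in(0,1]$ and put $g_i=\nu(a)r^{u+i}$ for $i\ge0$. The *level* of a time $t$ is the least $i$ with $\nu(t)\le g_i$. The times of level at least $i$ form a final part of $[a,b]$, of some length $L_i$. By assumption, the jobs arriving at times of level $i$ have workload at most $g_iL_i$. The workload of $\mathcal B$ is therefore at most

$$\sum_ig_iL_i=\int_a^b\sum_{i\le\mathrm{level}(t)}g_i\;dt.$$

Now average over $u$. The exponents $u+i$ in the inner sum sweep the interval from $0$ to $1+\beta\ln(\nu(t)/\nu(a))$ once. The average of that sum is thus

$$\nu(a)\int_0^{1+\beta\ln(\nu(t)/\nu(a))}e^{z/\beta}\,dz=\beta r\,\nu(t)-\beta\,\nu(a).\qquad\square$$

**Busy intervals.** The following construction is used twice. Fix a threshold, and call a job *urgent* if its latest start is at most that threshold. Suppose that an urgent job waits at time $\tau$. Let $a$ be the smallest time such that some urgent job waits at every moment of $[a,\tau]$. Let $\mathcal B$ be the set of urgent jobs arriving in $[a,\tau]$. Every urgent job that waits or starts in $[a,\tau]$ belongs to $\mathcal B$, since an earlier arrival would extend the interval to the left.

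By *list scheduling* we mean the following rule: whenever a machine is idle and a job waits, start the waiting job with the smallest $b_j$, even if $b_j$ has passed.

**Lemma 2.** *Let $\mathcal K$ be a set of jobs of length $p$ that has a feasible schedule $S$ on $g$ machines. Apply list scheduling to $\mathcal K$ on $g$ machines, which may be occupied initially, until at most $p$ time units after the first arrival. For all $\tau\le t$, the number of jobs that wait at $\tau$ and have $b_j\le t$ is at most the number of jobs that $S$ starts in $(\tau-p,t]$.*

*Proof.* Assume that such a job exists. Take the busy interval $[a,\tau]$ and the set $\mathcal B$ for the threshold $t$, and let $q=\lfloor(\tau-a)/p\rfloor$.

Each machine becomes available by time $a+p$, and then starts jobs of $\mathcal B$ back to back until $\tau$. It therefore starts at least $q$ of them in $[a,\tau]$. So at most $|\mathcal B|-gq$ urgent jobs wait at $\tau$.

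The schedule $S$ starts all of $\mathcal B$ in $[a,t]$. It starts at most $gq$ jobs in $[a,\tau-p]\subseteq[a,a+qp)$. Hence it starts at least $|\mathcal B|-gq$ jobs in $(\tau-p,t]$. $\square$

## 3 Problem Complexity

The adversary works in $k$ rounds with rapidly decreasing lengths. Suppose that the optimum is $m$ and that earlier rounds have blocked $\beta m$ machines of the algorithm. The next round releases short jobs with a common deadline, and forces the factor up to $\beta e^{1/\beta}$.

### 3.1 An Arrival Profile

A *profile* is a pair of non-decreasing functions $\mu:[0,1]\to[1,\infty)$ and $W:[0,1]\to[0,\infty)$, both constant on $[t^*,1]$ for some $t^*<1$, such that $W(0)=0$ and

$$W(t)-W(s)\le\mu(t)(1-s)\qquad(0\le s\le t\le1).\tag{1}$$

Here $W(t)$ represents the workload released by time $t$, all with deadline $1$, and $\mu(t)$ bounds its density.

**Lemma 3.** *Let $\beta\ge1$ and $\varepsilon>0$. Put $\beta'=\beta$ if $\beta>1$, and $\beta'=0$ if $\beta=1$. There is a profile with*

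$$\frac{\beta'+W(1)}{\int_0^1\mu}\ \ge\ \beta e^{1/\beta}-\varepsilon .$$

*Proof.* Let $r=e^{1/\beta}$. We release work at $r$ times the current density bound.

*Construction.* Let $y(u)=r^u$ on $[-1,0)$, and continue $y$ by the linear Volterra equation

$$y(u)=\frac1\beta\int_{u-1}^uy(v)\,dv\qquad(u\ge0).\tag{2}$$

The solution is continuous on $[0,\infty)$. By considering a first violation, we see that $0<y<1$ everywhere, and that $y\ge1/e$ if $\beta=1$.

Put $x(u)=r^{-u}y(u)$. Then $x=1$ on $[-1,0)$ and $x(0)=1-1/r$. Differentiating (2) gives $x'(u)=-x(u-1)/(\beta r)$ for $u>0$, $u\ne1$. Hence $z(u)=1-x(u)$ is an increasing bijection from $[0,\infty)$ onto $[1/r,1)$. Define

$$\mu=1\ \text{ on }[0,1/r],\qquad\mu(z(u))=r^u,\qquad W(t)=r\int_0^t\mu .$$

Write $w(u)=W(z(u))$. Then $w(0)=1$ and $w'(u)=(r/\beta)\,y(u-1)$. Together with (2), this gives

$$w(u)=r^u\quad(0\le u\le1),\qquad w(u)-w(u-1)=r^ux(u-1)\quad(u\ge1).$$

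*Verification of (1).* Fix $t<1$. The function $\varphi(s)=W(s)+\mu(t)(1-s)$ has derivative $r\mu(s)-\mu(t)$.

- If $\mu(t)\le r$, its minimum is $\varphi(0)=\mu(t)\ge W(t)$.
- If $\mu(t)=r^u$ with $u>1$, its minimum is attained at $s=z(u-1)$ and equals $w(u-1)+r^ux(u-1)=W(t)$.

This proves (1) on $[0,1)$. Now freeze $\mu$ and $W$ from $t^*=z(U)$ on, for a large $U\ge1$. Freezing preserves (1).

*The ratio.* The frozen profile satisfies

$$\int_0^1\mu=A(U):=1+\frac1\beta\int_0^Uy,\qquad W(1)=w(U)=rA(U-1).$$

If $\beta=1$, then $A(U)\to\infty$ and $A(U)-A(U-1)\le1$, so the ratio tends to $e$.

If $\beta>1$, integrating (2) over $[0,U]$ gives

$$(\beta-1)\int_0^Uy\ \le\ \int_{-1}^0(1+v)r^v\,dv=\beta-\beta^2(1-1/r).$$

Thus $A(\infty)\le\beta/(r(\beta-1))$. The ratio tends to $r+\beta/A(\infty)\ge\beta r$. $\square$

### 3.2 Lower Bounds on the Competitive Factor

Fix an online algorithm $\Gamma$, possibly randomized. For $p\ge2\theta>0$, a *$(\gamma,m,p,\theta)$-trap* is a job set together with a time $s$ such that:

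1. all jobs arrive before $s$;
2. some feasible schedule on $m$ machines runs no job during $[s,s+p)$;
3. in expectation, at least $\gamma m$ jobs are started by $\Gamma$ before $s$ and run throughout $[s,s+\theta)$.

**Lemma 4.** *Given a profile and numbers $\gamma$ and $\theta,\alpha,\varepsilon>0$, put*

$$\gamma'=\frac{\gamma+W(1)}{\int_0^1\mu}-\varepsilon.$$

*There are $p'<\theta$, $\theta'$, and $m_0$, independent of $\Gamma$, with the following property. Every $(\gamma,m,p,\theta)$-trap with $m\ge m_0$ extends, by $\alpha$-loose jobs of length $p'$, to a $(\gamma',m',p',\theta')$-trap with $m\le m'\le\lceil m\mu(1)\rceil$.*

*Proof.* Let $N$ be large. Divide $[s,s+\theta)$ into *slots* $0,\dots,N+1$ of length $p'=\theta/(N+2)$. Divide each slot into $N$ *cells* of length $\theta'=p'/N$. At the beginning of slot $i<N$, release

$$\Big\lfloor mN\Big(W\big(\tfrac{i+1}N\big)-W\big(\tfrac iN\big)\Big)\Big\rfloor$$

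jobs of length $p'$ with deadline $s+\theta$. Nothing is released once $i/N\ge t^*$, so these jobs are $\alpha$-loose for large $N$.

Put $m_i=\lceil m\,\mu(\min\{1,(i+1)/N\})\rceil$. By (1), at most $m_i(N-i')$ jobs are released in slots $i',\dots,i$, for every $i'\le i$ with $i'<N$. For unit jobs on the integer grid, the optimum is the density rounded up [10, Lemma 2]. Hence the new jobs released up to slot $i$ fit into slots $0,\dots,N-1$ on $m_i$ machines.

Say that a job *covers* a cell if $\Gamma$ starts it strictly before the cell and it runs throughout the cell. Each new job covers exactly $N-1$ cells, and there are at least $N(mW(1)-1)$ new jobs. Averaged over all cells, the expected number of covering jobs, old and new, is therefore at least

$$\gamma m+\frac{N-1}{N+2}\big(mW(1)-1\big).$$

The average of the numbers $m_i$ is at most $m\big(\int_0^1\mu+3\mu(1)/N\big)+1$. So for large $N$ and $m_0$, some cell $[s',s'+\theta')$, lying in a slot $i$, is covered by at least $\gamma'm_i$ jobs in expectation.

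Discard all jobs that arrive at or after $s'$. This does not affect the decisions of $\Gamma$ before $s'$, so conditions 1 and 3 hold with $m'=m_i$.

For condition 2, keep the given schedule of the old jobs. Schedule the remaining new jobs on $m_i$ machines in slots $0,\dots,N-1$, and postpone those placed in slots $i,i+1,\dots$ by two slots. All deadlines are met, and no new job runs during $[s',s'+p')$. This interval and all slots lie in $[s,s+2\theta)$, where no old job runs. $\square$

**Theorem 5.** *For every $k\ge1$ and $0<\alpha<1$,*

$$R_k(\alpha)\ge T_k,\qquad R_k\ge T_k+1,\qquad R_k^{\rm known}\ge k+1 .$$

*The same bounds hold for randomized algorithms.*

*Proof.* The empty set is a $(0,m,2,1)$-trap for every $m$. Apply Lemma 4 $k$ times, using the profiles of Lemma 3 for $\beta=T_0,\dots,T_{k-1}$. Since $\int_0^1\mu\ge1$, induction gives $\gamma\ge T_l-2l\varepsilon$ after round $l$. The $k$ lengths do not depend on $\Gamma$, and $m$ can be arbitrarily large. This proves the first bound.

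In the final trap $(\gamma,m,p,\theta)$, release $m$ more jobs at time $s$, of length $p$ and with deadline $s+p$. The optimum is still at most $m$, while the expected load of $\Gamma$ at $s$ is at least $(\gamma+1)m$. This proves the second bound.

For the third, use in every round the profile with $\mu\equiv1$ and $W(t)=1$ for $t>0$. Each round increases $\gamma$ by $1-\varepsilon$, and every job set in the construction is feasible on the initial $m$ machines. Finish with the same $m$ jobs without slack. $\square$

## 4 Nested Packing-via-Density for Loose Jobs

The adversary exploits machines that are blocked by long jobs. We therefore divide the machines into pools, and reserve later pools for shorter jobs.

For use in Section 5, we let every job carry a *size* $\hat c_j$ with

$$c_j\le\hat c_j\le\alpha(d_j-a_j).$$

For $\alpha$-loose jobs one may take $\hat c_j=c_j$. Fix $\alpha<\frac12$, and put $\lambda=1/(1-2\alpha)$, $\delta_0=1$, and $\delta_i=T_i-T_{i-1}$.

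**The *nested-packing* algorithm.** If $\mathcal J(t)$ contains $k(t)$ different sizes, there are pools $0,\dots,k(t)$ at time $t$. Pool $i$ has

$$n_i(t)=\big\lceil\lambda\big(\delta_i\varrho(t)+i\big)\big\rceil$$

machines. A job is *admissible* for pool $i$ if at least $i-1$ of the different sizes seen so far exceed its own. Whenever a machine is idle and an admissible job waits, the machine starts the admissible waiting job with the smallest $b_j$.

**Lemma 6.** *Nested-packing is feasible. With at most $k$ sizes, its load at time $t$ is at most $\lambda T_k\,\varrho(t)+\sum_{i=0}^k(\lambda i+1)$.*

*Proof.* The load bound follows from $\sum_{i\le k}\delta_i=T_k$.

Suppose that a job $j^*$ still waits at $b=b_{j^*}$. Take the busy interval $[a,b]$ and the set $\mathcal B$ for the threshold $b$. Let $p$ be the largest size in $\mathcal B$, and let $l-1$ be the number of different sizes in $\mathcal J(a)$ that exceed $p$. We note three facts.

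- Pools $0,\dots,l$ exist at time $a$, because a job of $\mathcal B$ arrives at $a$.
- From time $a$ on, every job of $\mathcal B$ is admissible for these pools.
- Every job started in pool $l$ by time $a$ has size at most $p$. Otherwise, its size and the $l-1$ larger sizes required for admission would give $l$ sizes above $p$ in $\mathcal J(a)$.

*The workload of $\mathcal B$.* Put $\alpha'=\alpha/(1-\alpha)<1$. For $j\in\mathcal B$ we have $\hat c_j\le\alpha(b-a_j+\hat c_j)$, that is, $\hat c_j\le\alpha'(b-a_j)$. In particular, $p\le\alpha'(b-a)$.

It also follows that the jobs of $\mathcal B$ arriving in $[s,s']$ have windows inside $[s,\,b+\alpha'(b-s)]$. Their workload is thus at most $\varrho(s')(b-s)/(1-\alpha)$. By Lemma 1 with $\beta=T_{l-1}$, the workload of $\mathcal B$ is at most

$$\frac1{1-\alpha}\int_a^b\big(T_l\,\varrho(t)-T_{l-1}\,\varrho(a)\big)\,dt.\tag{3}$$

*The work done on $\mathcal B$.* During $[a,b]$, a machine in pools $0,\dots,l$ is never idle and starts only jobs of $\mathcal B$. A machine added after $a$ therefore works on $\mathcal B$ from the moment it is added. A machine present in pool $l$ at time $a$ does so from $a+p$ on.

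Since $p\,n_l(a)\le\alpha'\int_a^bn_l$, the work done on $\mathcal B$ by time $b$ is at least

$$\int_a^b\Big(\sum_{i<l}\big(n_i(t)-n_i(a)\big)+(1-\alpha')\,n_l(t)\Big)dt .$$

We have $\lambda\ge(1-\alpha')\lambda=1/(1-\alpha)$. Hence the integrand is at least

$$\frac{T_{l-1}\big(\varrho(t)-\varrho(a)\big)}{1-\alpha}-l+\frac{\delta_l\varrho(t)+l}{1-\alpha}\ \ge\ \frac{T_l\,\varrho(t)-T_{l-1}\,\varrho(a)}{1-\alpha}.$$

So the work done on $\mathcal B$ is at least (3). This is impossible, because $j^*\in\mathcal B$ has not been started. $\square$

Together with Theorem 5, this gives the following.

**Theorem 7.** *For every $k\ge1$ and $0<\alpha<\frac12$,*

$$T_k\le R_k(\alpha)\le\frac{T_k}{1-2\alpha}.$$

*The upper bound is achieved without knowledge of $k$ or of the lengths.*

## 5 $(k+O(\log k))$-Competitive Delayed Packing

We now drop the looseness assumption. We first treat a known optimum, and then remove that knowledge at an additive cost of $O(\log k)$.

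### 5.1 Known Optimum

**Theorem 8.** *Given $m\ge\mathrm{OPT}$, jobs with at most $k$ lengths can be scheduled online on $(k+1)m$ machines. Hence $R_k^{\rm known}=k+1$.*

*Proof.* For each length, simulate list scheduling on $m$ machines. Start every job at its simulated start or at $b_j$, whichever comes first. This schedule is feasible.

A job running at time $t$ either runs at $t$ in the simulation, or still waits there and has $b_j\le t$. There are at most $km$ jobs of the first kind.

Fix one feasible schedule $S$ of all jobs on $m$ machines. By Lemma 2 with $\tau=t$, the jobs of the second kind with length $p$ are no more numerous than the jobs of length $p$ that $S$ runs at $t$. Summing over $p$ gives at most $m$. The lower bound is in Theorem 5. $\square$

### 5.2 Separating the Time Scales

Say that a job *straddles* $\theta$ if $c_j\le\theta<d_j-a_j$.

**Lemma 9.** *For any fixed $\theta$, the jobs that straddle $\theta$ can be scheduled online with load at most $37\,m(t)$ at every time $t$.*

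*Proof.* Give size $\theta/4$ to the jobs with $c_j\le\theta/4$. Give size $\theta$ to the other jobs with $d_j-a_j\ge4\theta$. Schedule both kinds by nested-packing with $\alpha=\frac14$. By Lemma 6, once a job has arrived, their load is at most $2T_2\,m(t)+9\le17\,m(t)$.

Start the remaining jobs on arrival. Those running at $t$ are longer than $\theta/4$ and have windows inside $[t-\theta,t+4\theta]$. There are at most $20\,m(t)$ of them. $\square$

### 5.3 One Group of Lengths

Consider a subset of the jobs with $n$ known lengths, all at least $\theta$, and with windows of length at most $\Theta\le\infty$. The function $m(t)$ still refers to the whole input. Let $\eta>0$.

The procedure below runs the simulation of Theorem 8 with a slowly growing estimate of the optimum. It follows that simulation with a delay of $\theta$.

**Phases.** Let $t_1$ be the first arrival time of the input. Put $M_q=m(t_q)$ and $g_q=\lfloor(1+\eta)M_q\rfloor$, and let $t_{q+1}$ be the first time with $m(t)>g_q$. Then

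$$M_{q+1}>g_q\qquad\text{and}\qquad M_{q+1}>(1+\eta)M_q.\tag{4}$$

Phase $q$ is the interval $[t_q,t_{q+1})$, and the last phase is unbounded. The jobs of the subset that arrive in phase $q$ have a feasible schedule $S_q$ on $g_q$ machines.

**Simulation.** In phase $q$, simulate list scheduling of the jobs of that phase, on $g_q$ machines for each length. Simulated machines are kept from phase to phase and finish the jobs they hold.

At time $\tau=t_{q+1}$, first let the idle machines take waiting jobs of phase $q$. Then *evict* the jobs of phase $q$ that still wait, and begin the next phase. Lemma 2 applies to each length within each phase, up to and including the moment of eviction.

**Plans for evicted jobs.** At the eviction time $\tau=t_{q+1}$, compute $S_q$. For each length $p$, sort the evicted jobs by $b_j$. Also sort, with multiplicity, the starts later than $\tau-p$ of the jobs of length $p$ in $S_q$. Let $j$ be the $v$-th evicted job. Its *planned start* $\pi_j$ is the maximum of $\tau$ and the $v$-th of these starts.

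Lemma 2 with $t=\max\{\tau,b_j\}$ shows that this start exists and that

$$\tau\le\pi_j\le\max\{\tau,b_j\}.\tag{5}$$

The plan has load at most $2g_q$ over all lengths together. Indeed, the jobs planned at $\tau$ correspond to distinct jobs that $S_q$ runs at $\tau$, and the others occupy distinct positions of $S_q$.

**The real schedule.** Start each job at the earliest of the following times:

- its latest start $b_j$;
- its simulated start plus $\theta$, if it has one;
- its planned start, if it has one.

This rule is online and feasible. Real starts have no effect on the simulation or the plans.

**Lemma 10.** *The real load at time $t$ is at most*

$$n\,m(t-\theta)+\frac2\eta\big(m(t)-m(t-\Theta)\big)+\big(5+(n+2)\eta\big)\,m(t).$$

*Proof.* We divide the jobs $j$ running at $t$ into three cases.

*Case (1): $j$ has a simulated start $\sigma_j\le t-\theta$.* Its real start is at most $\sigma_j+\theta$, so $j$ runs at $t-\theta$ in the simulation. There are at most $n(1+\eta)\,m(t-\theta)$ such jobs.

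*Case (2): $j$ was evicted at a time $\tau\le t$.* If $\pi_j\le b_j$, its real and planned starts agree. Otherwise (5) gives $\pi_j=\tau\le t<b_j+c_j<\pi_j+c_j$. Either way, $j$ runs at $t$ in its plan. Moreover, $t<d_j\le\tau+\Theta$.

So only the plans of the phases $q_0,\dots,q_1$ that end in $(t-\Theta,t]$ matter. By (4),

$$\sum_{q=q_0}^{q_1}g_q\ \le\ M_{q_1+1}+\sum_{q=q_0+1}^{q_1}\frac{M_{q+1}-M_q}\eta\ \le\ m(t)+\frac{m(t)-m(t-\Theta)}\eta .$$

The number of jobs in this case is at most twice this amount.

*Case (3): neither of the above.* Then $j$ was started at $b_j\le t$.

If $a_j>t-\theta$, every feasible schedule runs $j$ at $t$, because $c_j\ge\theta$. There are at most $m(t)$ such jobs.

Otherwise $j$ waits in the simulation at $\tau=t-\theta$ and belongs to the phase $q$ containing $\tau$. By Lemma 2, the number of these jobs of length $p$ is at most the number of jobs of length $p$ that $S_q$ starts in $(\tau-p,t]$. Since $p\ge\theta$, each of the latter runs at $\tau$ or at $t$ in $S_q$. Over all lengths this gives at most $2g_q\le2(1+\eta)\,m(t)$ jobs.

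Adding the three cases proves the lemma. $\square$

### 5.4 Combining the Groups

In Lemma 10, the first term ignores the recent growth of the optimum, while the second term depends only on recent growth. We choose the groups so that what one group saves through its delay pays for the evictions of the next.

**The *delayed-packing* algorithm.** Let the lengths be $p_1>\dots>p_k$, and put $h=\lfloor\log_2k\rfloor$. For $0\le i\le h$, define

$$G_i=\{p_l:2^i\le l<2^{i+1}\},\qquad\theta_i=\min G_i,\qquad\eta_i=2^{2-i},$$

and let $\theta_{-1}=\infty$. Consider a job whose length lies in $G_i$.

- If its window is longer than $\theta_{i-1}$, it straddles $\theta_{i-1}$. It goes to a copy of the algorithm of Lemma 9 for that threshold.
- Otherwise it goes to a copy of the procedure of Section 5.3 with $n=|G_i|$, $\theta=\theta_i$, $\Theta=\theta_{i-1}$, and $\eta=\eta_i$.

**Theorem 11.** *Given the $k$ lengths, delayed-packing produces a feasible schedule on at most $(k+46\log_2k+26)\,\mathrm{OPT}$ machines. Consequently,*

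$$k+\tfrac12\ln k-O(1)\ \le\ T_k+1\ \le\ R_k\ \le\ k+46\log_2k+26 .$$

*Proof.* Every component is feasible, so it suffices to bound the total load at a time $t$.

For $i\ge1$ we have $2/\eta_i=2^{i-1}=|G_{i-1}|$, and $2/\eta_0=\frac12$. The first two terms of Lemma 10, summed over the groups, are therefore

$$\sum_{i=0}^h|G_i|\,m(t-\theta_i)+\sum_{i=1}^h|G_{i-1}|\big(m(t)-m(t-\theta_{i-1})\big)+\tfrac12m(t)\ \le\ \big(k+\tfrac12\big)\,m(t).$$

Since $|G_i|\eta_i\le4$ and $\sum_i2\eta_i\le16$, the third terms sum to at most $(9(h+1)+16)\,m(t)$. The $h$ copies of Lemma 9 add at most $37h\,m(t)$.

The total is at most $(k+46h+26)\,m(t)$. The lower bound is in Theorem 5. $\square$

## 6 Conclusion

With $k$ execution times, non-preemptive online machine minimization has optimal factor $k+1$ when the optimum is known, and $k+\Theta(\log k)$ when it is not. For increasingly loose jobs the optimal factor converges to $T_k$, which extends the constant $e$ of unit jobs to every $k$.

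For unrestricted jobs we have not determined the coefficient of $\log k$, and we do not know whether $R_k=T_k+1$ for all $k$. It also remains open whether $k+O(\log k)$ can be achieved in polynomial time, or without announcing the execution times.
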